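# Minimax relative error for large covariance matrix functions in Gaussian functional factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the variances of all functional portfolios of $p$ curves can be estimated at once from $n\le p^2$ independent Gaussian observations. The error is measured relative to the portfolio variance plus the squared norm of the allocation. We assume a fixed number of pervasive factors, and an idiosyncratic covariance with boundedly many nonzero blocks per row at unknown locations. For functional factors with eigenvalues of order $k^{-\alpha}$ and scalar loadings, the minimax rate is $\min\{1,(d_p/n)^{1/2}\}$. Here $d_p=p^{\max\{1/\alpha,\,2-1/(\alpha-1)\}}$ for $1<\alpha<2$, $d_p=p/\log^2p$ for $\alpha=2$, and $d_p=p$ for $\alpha>2$. The difficulty is thus not monotone in the smoothness. At the most favourable value, $\alpha=1+1/\sqrt2$, consistency is possible exactly when $p=o(n^{1+1/\sqrt2})$. For scalar factors with functional loadings it requires $p=o(n)$. The rate is attained by a new randomized estimator, which takes $\alpha$, the number of factors and the sparsity bound as inputs. In contrast, the DIGIT fit of Li, Qiao and Wang can have a diverging error once $p/n\to\infty$, even when combined with the true idiosyncratic covariance.

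## 1 Introduction

Panels of curves, such as the intraday return trajectories of many stocks, often contain more series than observations. Write $y_t=(y_{t1},\dots,y_{tp})^{T}$, $t=1,\dots,n$, for the data, with each $y_{ti}\in\mathbb H=L_2[0,1]$, and $\Sigma_y$ for their covariance matrix function. Li, Qiao and Wang (2023), henceforth LQW, estimate $\Sigma_y$ under two functional factor models (FFMs). The first (Guo, Qiao and Wang, 2021) has an $r$-vector of functional factors and a $p\times r$ matrix of scalar loadings:
$$y_t(\cdot)=Bf_t(\cdot)+\varepsilon_t(\cdot).\tag{1}$$
The second (Tavakoli, Nisol and Hallin, 2019) has scalar factors and functional loadings:
$$y_t(\cdot)=Q(\cdot)\gamma_t+\varepsilon_t(\cdot).\tag{2}$$
Assuming that the idiosyncratic covariance $\Sigma_\varepsilon$ is sparse, LQW construct the DIGIT estimator for (1) and the FPOET estimator for (2), and obtain the same convergence rates for both.

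Their main application is functional risk management. An allocation $w\in\mathbb H^p$ specifies the rates at which the stocks are sold during a day, and its risk is $\langle w,\Sigma_yw\rangle$. Allocations are chosen after seeing the data, so the relative error of the perceived risk should be small for every $w$. We study the loss
$$\ell(\widehat\Sigma,\Sigma_y)=\sup_{w\ne0}\frac{|\langle w,(\widehat\Sigma-\Sigma_y)w\rangle|}{\langle w,\Sigma_yw\rangle+\|w\|^2}=\big\|(\Sigma_y+I)^{-1/2}(\widehat\Sigma-\Sigma_y)(\Sigma_y+I)^{-1/2}\big\|_{\mathcal L}.\tag{3}$$
The term $\|w\|^2$ can be read as a quadratic trading cost, and any fixed positive multiple gives an equivalent loss. LQW instead assume that $\Sigma_y$ has a bounded Moore–Penrose inverse and take $w\perp\mathrm{Ker}(\Sigma_y)$. In that setting the extra term changes the ratio by a bounded factor. For infinite-dimensional curves, omitting it would give every finite-rank estimator an error of at least one.

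LQW bound the relative error through their Theorem 7 and Proposition S.2, for finite-dimensional curves and under a condition on null spaces. For independent data and bounded exact sparsity, their bound has order $p/n+(p\log p/n)^{1/2}+1$, which never tends to zero.

For scalar data, Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2013) control an averaged relative error. Fan, Liao and Shi (2015) treat a given portfolio with bounded gross exposure. Wang and Fan (2017) give upper bounds in relative spectral norm, and relative risk bounds for a restricted set of portfolios. Standard lower bounds for spiked eigenvectors (Birnbaum et al., 2013; Cai, Ma and Wu, 2013) show that uniformity over all scalar portfolios needs $p=o(n)$. We find that this barrier persists in model (2) but can be broken in model (1). Put $\alpha_*=1+1/\sqrt2$ and
$$d_p(\alpha)=\begin{cases}p^{1/\alpha},&1<\alpha\le\alpha_*,\\ p^{2-1/(\alpha-1)},&\alpha_*\le\alpha<2,\\ p/\log^2p,&\alpha=2,\\ p,&\alpha>2.\end{cases}\tag{4}$$

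We make three contributions, all for the independent Gaussian models of Section 3.1.

First, if the functional factors have eigenvalues of order $k^{-\alpha}$, then no estimator has loss of smaller order than $\min\{1,(d_p(\alpha)/n)^{1/2}\}$. For $\alpha<\alpha_*$ the obstruction is the factor covariance. For $\alpha>\alpha_*$ it is the loading matrix, under a least favourable idiosyncratic spectrum.

Second, we attain this bound for $n\le p^2$, with no logarithmic gap. The idiosyncratic covariance operators may be unknown, different across series, and unrelated to the eigenfunctions of the factors. The key fact is that noise of bounded trace cannot mask a rough factor in all directions at once.

Third, we show that DIGIT does not share this gain, and that no method obtains it under model (2). The two FFMs therefore have different statistical limits when $\alpha\le2$.

Section 2 constructs the estimator and Section 3 states the theory. Section 4 returns to risk management, and Section 5 discusses the scope of the results. All proofs are in the appendix.

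We use $\|\cdot\|$ for vector norms and the matrix spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$, and $\|\cdot\|_{\mathcal S,\max}$ is the largest Hilbert–Schmidt norm of a block. The operator $x\otimes z$ maps $h$ to $\langle z,h\rangle x$, and $\preceq$ is the Loewner order. For $x\in\mathbb H^q$ and $z\in\mathbb H^{q'}$, let $[x,z]$ be the $q\times q'$ matrix with entries $\langle x_j,z_k\rangle$. Matrices act on vectors of curves pointwise, and operators on $\mathbb H$ act componentwise. Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $(\alpha,r,s,C_0)$ of Section 3.1. Limits are taken as $p\to\infty$, and probability statements are uniform over the model class.

## 2 Methodology

Consider model (1), and suppose that each row of $\Sigma_\varepsilon$ has at most $s$ nonzero blocks. Split the observations into disjoint sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $N=\lfloor n/3\rfloor$. Write $\widehat\Sigma^{(j)}=N^{-1}\sum_{t\in\mathcal T_j}y_t\otimes y_t$.

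### 2.1 Pilot estimation and whitening

Let the columns of $p^{-1/2}A$ be the $r$ leading orthonormal eigenvectors of $\widehat G=N^{-1}\sum_{t\in\mathcal T_1}[y_t,y_t]$. This is the least squares loading estimator discussed by LQW. Denote the rows of $A$ and $B$ by $a_i^T$ and $b_i^T$, and set $\Pi=AA^T/p$.

Following the functional thresholding approach of Fang, Guo and Qiao (2024), obtain $\widehat\Sigma_\varepsilon$ from $(I-\Pi)\widehat\Sigma^{(1)}(I-\Pi)$ by deleting every block whose Hilbert–Schmidt norm is at most $n^{-1/2}\log p$.

For a tuning parameter $m\ge1$, pool all the curves of the first subsample and define
$$T=\frac1{Np}\sum_{t\in\mathcal T_1}\sum_{i=1}^py_{ti}\otimes y_{ti},\qquad W=(T+m^{-1}I)^{-1}.$$
Since $T$ is based on $Np$ curves, $m$ may exceed both $n$ and $p$.

### 2.2 Estimating the loading space

Whitening can amplify idiosyncratic cross-covariances that are too small to be detected by thresholding. We protect against them by using several instruments.

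1. Assign the series independently and uniformly to $L=2(r+1)s+1$ groups $I_1,\dots,I_L$. Form the factor proxies $x_{tl}=p^{-1}\sum_{j\in I_l}a_jy_{tj}\in\mathbb H^r$.

2. Independently, draw reference indices $(i_1,\dots,i_r)$ with probability $\det(a_{i_1},\dots,a_{i_r})^2/(r!\,p^r)$. These probabilities sum to one by the Cauchy–Binet formula.

3. Compute
$$v_{il}=\frac1N\sum_{t\in\mathcal T_2}[x_{tl},Wy_{ti}]\in\mathbb R^r,\qquad\widehat\beta_{il}=(v_{i_1l},\dots,v_{i_rl})^{-1}v_{il},$$
with $\widehat\beta_{il}=0$ if the inverse does not exist.

4. Let $\widehat\beta_i$ be the coordinatewise median of $\widehat\beta_{i1},\dots,\widehat\beta_{iL}$. Let $\widehat P$ be the orthogonal projection onto the column space of $\widehat\beta=(\widehat\beta_1,\dots,\widehat\beta_p)^T$.

The target of $\widehat P$ is $P=BB^T/p$.

**Remark 2.1.** The individual devices have precedents. Reference variables and instruments in factor analysis go back to Madansky (1964) and Hägglund (1982). Han (2008) uses medians against invalid instruments, and Step 2 is volume sampling (Deshpande et al., 2006). Inverse-covariance weighting is used for efficiency in vector and matrix factor models by Bai and Liao (2013) and He et al. (2024). Here a single pooled weight changes the rate, although the idiosyncratic covariance need not be separable.

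### 2.3 Estimating the covariance matrix function

We use the sample covariance within the estimated loading space and the thresholded estimator elsewhere:
$$\widehat\Sigma_y=\widehat P\widehat\Sigma^{(3)}\widehat P+\widehat\Sigma_\varepsilon-\widehat P\widehat\Sigma_\varepsilon\widehat P.\tag{5}$$

## 3 Theory

### 3.1 Assumptions

Fix integers $r,s\ge1$ and constants $\alpha>1$ and $C_0\ge3r$. A prime marks the counterpart of a statement for model (2).

**Assumption 1.** In model (1), $B^TB=pI_r$ and $\|B\|_{\max}\le C_0$. For every unit $u\in\mathbb R^r$ and every $k\ge1$, the $k$th eigenvalue of $\mathrm{Cov}(u^Tf_t)$ lies in $[C_0^{-1}k^{-\alpha},C_0k^{-\alpha}]$.

**Assumption 1′.** In model (2), $\mathrm{Cov}(\gamma_t)=I_r$, each row of $Q$ has norm at most $C_0$, and the eigenvalues of $p^{-1}\int Q(u)^TQ(u)\,du$ lie in $[C_0^{-1},C_0]$.

**Assumption 2.** The factor and error sequences are independent of each other, and each is i.i.d. centred Gaussian.

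**Assumption 3.** The operators $K_i=\Sigma_{\varepsilon,ii}$ satisfy $\mathrm{tr}\,K_i\le C_0$, and each row of $\Sigma_\varepsilon$ has at most $s$ nonzero blocks.

Let $\mathcal F(\alpha)$ be the class defined by Assumptions 1–3, and $\mathcal F'$ the class defined by Assumptions 1′, 2 and 3.

**Remark 3.1.** Assumption 3 combines the trace bound of LQW with their exact functional sparsity. Brownian motion has $\alpha=2$, and smaller values describe rougher factors. We need neither distinct factor strengths nor a lower bound on the idiosyncratic variances. We also do not impose their linear-process representation, which covers all independent Gaussian sequences only if the identity is allowed as a lag-zero filter.

### 3.2 Lower bounds

The infima below run over all self-adjoint estimators, including randomized ones.

**Theorem 1.** For all sufficiently large $p$ and every $n\ge1$,
$$\inf_{\widehat\Sigma}\sup_{\mathcal F(\alpha)}\mathbb P\Big[\ell(\widehat\Sigma,\Sigma_y)\ge c\min\big\{1,\sqrt{d_p(\alpha)/n}\big\}\Big]\ge\frac12.$$
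This remains true if $\Sigma_\varepsilon$ is block diagonal and known.

**Theorem 1′.** The same conclusion holds over $\mathcal F'$, with $p$ in place of $d_p(\alpha)$.

### 3.3 Convergence of the estimated loading space

Define
$$J_m=\Big(\sum_{k\le m}k^{-\alpha/2}\Big)^2,\qquad\theta_m^2=\frac p{nJ_m}\Big(1+\frac m{pJ_m}\Big).$$
As $m\to\infty$, $J_m$ has order $m^{2-\alpha}$, $\log^2m$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. We work in the range
$$p^{2-\sqrt2}\le n\le p^2,\qquad1\le m\le p^{\sqrt2}.\tag{6}$$

**Theorem 2.** Under Assumptions 1–3 and (6), $\sqrt p\,\|\widehat P-P\|=O_p(\theta_m)$.

The first term of $\theta_m^2$ comes from the noise in series $i$ interacting with the factor. The second comes from its interaction with the noise in the proxy. For $\alpha<2$ the two balance at $m=p^{1/(\alpha-1)}$.

### 3.4 Convergence of estimated covariance matrix functions

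**Theorem 3.** Suppose that Assumptions 1–3 hold.

(i) If (6) holds and $\psi=(p^{1/\alpha}/n)^{1/2}+\theta_m$ is bounded, then the estimator (5) satisfies $\ell(\widehat\Sigma_y,\Sigma_y)=O_p(\psi)$.

(ii) If $d_p(\alpha)\le n\le p^2$ and $m=p^{\min\{\sqrt2,\,1/(\alpha-1)\}}$, then $\ell(\widehat\Sigma_y,\Sigma_y)=O_p\big(\sqrt{d_p(\alpha)/n}\big)$.

**Theorem 3′.** Over $\mathcal F'$, if $n\ge p$, the sample covariance has loss $O_p(\sqrt{p/n})$.

The zero estimator always has loss at most one. Combining this with the theorems gives our main result.

**Corollary 1.** For $n\le p^2$, the minimax rate in probability for the loss (3) is $\min\{1,\sqrt{d_p(\alpha)/n}\}$ over $\mathcal F(\alpha)$, and $\min\{1,\sqrt{p/n}\}$ over $\mathcal F'$. In this range, uniform consistency is possible if and only if $d_p(\alpha)=o(n)$ and $p=o(n)$, respectively.

**Remark 3.2.** (i) Rougher factors make the loadings easier to estimate, but they create more large eigenvalues in $\Sigma_y$. The two effects balance at $\alpha_*$, where $d_p=p^{2-\sqrt2}\approx p^{0.586}$.

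(ii) The choice $m=p$ does not require $\alpha$. By Theorem 3(i), it is optimal when $\alpha\le(1+\sqrt5)/2$ or $\alpha\ge2$.

(iii) Theorems 1′ and 3′ use standard scalar arguments and serve as the benchmark for model (1).

Finally, we examine DIGIT. It estimates $B$ from the leading eigenvectors of $\widehat\Omega=n^{-2}\sum_{t,t'}\langle y_t,y_{t'}\rangle[y_t,y_{t'}]$ and estimates the factors by least squares. Let $\widehat\Sigma_\chi^{\mathcal D}$ be the resulting estimate of $\Sigma_\chi=B\Sigma_fB^T$.

**Proposition 1.** Let $r=1$, $n\to\infty$ and $p/n\to\infty$. For every $\alpha>1$ there are models in $\mathcal F(\alpha)$ such that, for any self-adjoint $\widehat S$ with $\|\widehat S\|_{\mathcal L}=O_p(1)$,
$$\mathbb P\big\{\ell(\widehat\Sigma_\chi^{\mathcal D}+\widehat S,\Sigma_y)\ge cp/n\big\}\to1.$$

This covers $\widehat S=\Sigma_\varepsilon$, and also the thresholding estimator of LQW whenever it is consistent in operator norm. For example, at $\alpha=\alpha_*$ and $p=n^{3/2}$, the error of the DIGIT fit grows at least like $\sqrt n$, while that of (5) tends to zero.

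## 4 Application to functional risk management

Let $R(w)=\langle w,\Sigma_yw\rangle+\|w\|^2$ be the risk plus trading cost, and let $\widehat R$ be its plug-in version based on (5). If the loss (3) equals $\eta<1$, then $(1-\eta)R\le\widehat R\le(1+\eta)R$. Hence, for any constraint set $\mathcal W\subset\mathbb H^p$ and any minimizer $\widehat w$ of $\widehat R$ over $\mathcal W$,
$$R(\widehat w)\le\frac{1+\eta}{1-\eta}\inf_{w\in\mathcal W}R(w).$$
Under Theorem 3(ii) with $d_p(\alpha)=o(n)$, the multiplier is $1+O_p(\sqrt{d_p(\alpha)/n})$. This holds simultaneously for all constraint sets, including data-dependent ones, with no bound on gross exposure. For Brownian factors the condition is $p/\log^2p=o(n)$. The polynomial gain needs $\alpha<2$.

## 5 Discussions

The lower bounds carry over to every larger class, in particular to classes allowing serial dependence or approximate sparsity. The upper bound is proved only for fully observed, independent Gaussian curves with fixed $r$ and $s$. Its proof uses Gaussianity to turn zero covariance blocks into independence. We have not determined how (4) changes under approximate or growing sparsity, or whether a single estimator attains it for every $\alpha$.

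## Appendix

## A Proofs of the lower bounds

### A.1 Technical lemma

**Lemma A.1.** Let $\Sigma_0$ and $\Sigma_v$ be covariance operators, where $v$ ranges over the unit sphere of a Euclidean space of dimension $D\ge32$. Put $\Lambda_0=(\Sigma_0+I)^{-1/2}$. Suppose that, for some $\delta>0$ and all $v,v'$:

- (a) $\Sigma_v+I\preceq2(\Sigma_0+I)$;
- (b) $\|\Lambda_0(\Sigma_v-\Sigma_{v'})\Lambda_0\|_{\mathcal L}\ge\delta\|v-v'\|/3$;
- (c) $n\,\mathrm{KL}\{N(0,\Sigma_v)\,\|\,N(0,\Sigma_0)\}\le D/50$.

Then every estimator satisfies $\sup_v\mathbb P_v\{\ell(\widehat\Sigma,\Sigma_v)\ge\delta/24\}\ge1/2$.

*Proof.* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{D/8}$ unit vectors at mutual distance greater than $1/2$. By (a), $\ell(\widehat\Sigma,\Sigma_v)\ge\frac12\|\Lambda_0(\widehat\Sigma-\Sigma_v)\Lambda_0\|_{\mathcal L}$. By (b), a loss below $\delta/24$ therefore identifies $v$ among these vectors by minimum distance. Fano's inequality and (c) bound the average probability of misidentification below by
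$$1-\frac{D/50+\log2}{(D/8)\log2}\ge\frac12.\qquad\square$$

### A.2 Proof of Theorem 1

Let $(\phi_k)$ be the Fourier basis, $\omega_k=k^{-\alpha}$ and $\Psi=\sum_k\omega_k\phi_k\otimes\phi_k$. Divide the series into $r$ blocks of sizes $p_j\ge p/(2r)$. Let column $j$ of $B$ equal $\sqrt{p/p_j}$ on block $j$ and zero elsewhere, and call the first column $b$.

Take independent factors with covariances $\Psi/j$, $j=1,\dots,r$. Take independent errors with a common covariance $K=\sum_k\kappa_k\phi_k\otimes\phi_k$, where $\sum_k\kappa_k=1$. This defines $\Sigma_0$. We perturb it in two ways, always with $0<\delta\le1/2$. Since $C_0\ge3r$, both families lie in $\mathcal F(\alpha)$.

*Step 1: perturbing the factor covariance.* Take any such $K$ and put $k_0=\lfloor p^{1/\alpha}\rfloor$. For unit $v\in\mathrm{span}(\phi_2,\dots,\phi_{k_0})$, give the first factor the covariance
$$\Psi_v=\Psi^{1/2}\{I+\delta(\phi_1\otimes v+v\otimes\phi_1)\}\Psi^{1/2}.$$
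Then $\Psi/2\preceq\Psi_v\preceq3\Psi/2$, which gives (a).

For unit $u\in\mathrm{span}(\phi_1,\dots,\phi_{k_0})$, put $w(u)=p^{-1}b\,\Psi^{-1/2}u$. Since $p\omega_{k_0}\ge1$, we have $\|w(u)\|\le1$ and $\langle w(u),(\Sigma_0+I)w(u)\rangle\le3$. For $u=(v-v')/\|v-v'\|$,
$$\langle w(\phi_1),(\Sigma_v-\Sigma_{v'})w(u)\rangle=\delta\|v-v'\|,$$
which gives (b).

The divergence for one observation is at most the divergence between the factor laws, which is $-\frac12\log(1-\delta^2)\le\delta^2$. Lemma A.1 applies with $D=k_0-1$ and $\delta^2=\min\{1/4,D/(50n)\}$. This proves the theorem for $\alpha\le\alpha_*$.

*Step 2: perturbing the loadings.* For unit $v\in\mathbb R^p$ supported on block 1 and orthogonal to $b$, replace $b$ by
$$b_v=(1-\delta^2/p)^{1/2}b+\delta v.$$
Now $D=p_1-1$. The inequality $b_vb_v^T\preceq2bb^T+2\delta^2vv^T$ gives (a).

Put $w_1=p^{-1}b\phi_1$ and $w_2=(v-v')\phi_1/\|v-v'\|$. Their quadratic forms under $\Sigma_0+I$ are at most $3$ and $2$, and
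$$\langle w_1,(\Sigma_v-\Sigma_{v'})w_2\rangle=(1-\delta^2/p)^{1/2}\delta\|v-v'\|.$$
This gives (b).

The score vectors of block 1 along the $\phi_k$ are independent, with covariances $\kappa_kI+\omega_kb_vb_v^T$. For unit vectors $u,u'$, the divergence between $N(0,I+\lambda uu^T)$ and $N(0,I+\lambda u'u'^T)$ is $\lambda^2\{1-(u^Tu')^2\}/\{2(1+\lambda)\}$. Apply this with $\lambda=p\rho_k$, where $\rho_k=\omega_k/\kappa_k$. The divergence for one observation is then at most $\delta^2\mathcal I$, where
$$\mathcal I=\sum_k\min(\rho_k,\,p\rho_k^2).$$
Lemma A.1 with $\delta^2=\min\{1/4,D/(50n\mathcal I)\}$ gives a lower bound of order $\min\{1,\sqrt{p/(n\mathcal I)}\}$.

*Step 3: the least favourable errors.* Let $\alpha\ge\alpha_*$ and $\mu=p^{1/(\alpha-1)}$. Choose
$$\kappa_k=S^{-1}k^{-\alpha/2}\min\{1,(\mu/k)^{\alpha/6}\},$$
where $S$ normalizes the sum to one. Since $\alpha>3/2$, we have $\sum_{k>\mu}k^{-2\alpha/3}\lesssim\mu^{1-2\alpha/3}$. Also $J_\mu^{1/2}\ge\mu^{1-\alpha/2}/2$. Hence $S\asymp J_\mu^{1/2}$, and
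$$\mathcal I\le S\sum_{k\le\mu}k^{-\alpha/2}+pS^2\mu^{-\alpha/3}\sum_{k>\mu}k^{-2\alpha/3}\lesssim J_\mu(1+p\mu^{1-\alpha})=2J_\mu.$$
Finally, $p/J_\mu\asymp d_p(\alpha)$ for every $\alpha\ge\alpha_*$. Within each of the two families, $\Sigma_\varepsilon$ is fixed and block diagonal. $\square$

### A.3 Proof of Theorem 1′

Repeat Step 2 with $\Psi=K=\phi_1\otimes\phi_1$. The resulting models have the form (2), with $Q=B\,\mathrm{diag}(j^{-1/2})\phi_1$, and belong to $\mathcal F'$. Only $k=1$ contributes to the divergence, so $\mathcal I=1$. $\square$

## B Proofs of the upper bounds

### B.1 Technical lemmas

We use two published inequalities.

**Lemma B.1** (Koltchinskii and Lounici, 2017). The sample covariance $\widehat\Xi$ of $N$ i.i.d. centred Gaussian elements of a separable Hilbert space with covariance $\Xi$ satisfies
$$\mathbb E\|\widehat\Xi-\Xi\|_{\mathcal L}\lesssim(\|\Xi\|_{\mathcal L}\,\mathrm{tr}\,\Xi/N)^{1/2}+\mathrm{tr}\,\Xi/N.$$

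**Lemma B.2** (Tropp, 2015, Theorem 7.7.1). Let $X_j$ be finitely many independent centred self-adjoint random operators with $X_j\preceq\rho I$ and $\sum_j\mathbb EX_j^2\preceq V$, where $V\neq0$ has finite trace. For $x\ge\|V\|_{\mathcal L}^{1/2}+\rho/3$,
$$\mathbb P\Big(\sum_jX_j\not\preceq xI\Big)\le\frac{4\,\mathrm{tr}\,V}{\|V\|_{\mathcal L}}\exp\Big(-\frac{x^2/2}{\|V\|_{\mathcal L}+\rho x/3}\Big).$$

The cited statement is for matrices. The operator version follows by compressing to an increasing sequence of finite-dimensional subspaces.

The remaining lemmas assume Assumptions 1–3 and (6). Write $\bar K=p^{-1}\sum_iK_i$. Applying the Cauchy–Schwarz inequality to each nonzero block gives
$$\langle w,\Sigma_\varepsilon w\rangle\le s\sum_i\langle w_i,K_iw_i\rangle,\qquad w\in\mathbb H^p.\tag{B.1}$$
The matrix $S_0=\mathbb E[\varepsilon_t,\varepsilon_t]$ has at most $s$ nonzero entries per row, each bounded by $C_0$. Thus $\|S_0\|\le sC_0$.

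**Lemma B.3.** Let $\varpi=\sqrt{\log p/n}+p^{-1/2}$. With probability tending to one:

(i) $A=BH+R$, where $\|R\|_{\max}\le C\varpi$ and the singular values of $H$ are $1+O(\varpi)$. Moreover, $\|A\|_{\max}\le C$ and $\mathrm{tr}\,T\le C$.

(ii) $\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\mathcal L}\le2sn^{-1/2}\log p$.

*Proof.* The $y_{ti}$ are Gaussian with $\mathbb E\|y_{ti}\|^2\le C$, so the products $\|y_{ti}\|\|y_{tj}\|$ are uniformly sub-exponential. Bernstein's inequality, in its scalar and Hilbert space forms (Pinelis, 1994), and a union bound give
$$\|\widehat G-\mathbb E\widehat G\|_{\max}+\|\widehat\Sigma^{(1)}-\Sigma_y\|_{\mathcal S,\max}\le C\sqrt{\log p/n}$$
with probability tending to one. We work on this event.

(i) We have $\mathbb E\widehat G=BZ_0B^T+S_0$, where $Z_0=\mathbb E[f_t,f_t]$ has eigenvalues of order one. Each row of $D=\widehat G-BZ_0B^T$ has norm at most $C\sqrt p\,\varpi$, so $\|D\|\le Cp\varpi=o(p)$. By Weyl's inequality, the diagonal matrix $\Theta$ of the $r$ leading eigenvalues of $\widehat G$ has diagonal entries of order $p$. Therefore
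$$A=\widehat GA\Theta^{-1}=BH+R,\qquad H=Z_0B^TA\Theta^{-1},\qquad R=DA\Theta^{-1},$$
and the rows of $R$ have norm $O(\varpi)$. The claim about $H$ follows from $A^TA=B^TB=pI_r$, and the bound on $\|A\|_{\max}$ follows from it. Finally, $\mathrm{tr}\,T=p^{-1}\mathrm{tr}\,\widehat G\le C$.

(ii) Since $\|\Pi\|_{\max}\le C/p$, the absolute row sums of $I-\Pi$ are bounded. Hence $(I-\Pi)B=-(I-\Pi)RH^{-1}$ has entries $O(\varpi)$. Sparsity gives $\|(I-\Pi)\Sigma_\varepsilon(I-\Pi)-\Sigma_\varepsilon\|_{\mathcal S,\max}\lesssim1/p$. Consequently
$$\|(I-\Pi)\widehat\Sigma^{(1)}(I-\Pi)-\Sigma_\varepsilon\|_{\mathcal S,\max}\lesssim\sqrt{\log p/n}+\varpi^2+1/p=o(n^{-1/2}\log p),$$
where we used $n\le p^2$. Thresholding thus removes every block that is zero in $\Sigma_\varepsilon$, and leaves an error of at most $2n^{-1/2}\log p$ in each other block. There are at most $s$ such blocks in any row or column. $\square$

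**Lemma B.4.** With probability tending to one, $\bar K\preceq2sW^{-1}$. Equivalently, $W\bar KW\preceq2sW$.

*Proof.* The graph of nonzero off-diagonal blocks of $\Sigma_\varepsilon$ has degree at most $s-1$. We can therefore partition the series into at most $s$ classes, each with mutually independent errors.

Condition on the factors in $\mathcal T_1$. With probability tending to one, $\max_t\|f_t\|^2\le C\log p$. Fix a class $\mathcal C$, let $T_{\mathcal C}$ be the part of the sum defining $T$ with $i\in\mathcal C$, and let $M$ be its conditional mean. Then $M\succeq p^{-1}\sum_{i\in\mathcal C}K_i$.

For $t\in\mathcal T_1$ and $i\in\mathcal C$, the elements
$$z_{ti}=(Np)^{-1/2}(M+m^{-1}I)^{-1/2}y_{ti}$$
are conditionally independent and Gaussian. By (6),
$$\mathbb E\|z_{ti}\|^2\le\rho:=\frac{Cm\log p}{Np}\lesssim p^{-(3-2\sqrt2)}\log p.$$
The operator $F=\sum_{t,i}\mathbb E(z_{ti}\otimes z_{ti})$ satisfies $F\preceq I$ and $\mathrm{tr}\,F\le Np\rho$.

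Any Gaussian element $z$, centred or not, satisfies
$$\mathbb E(\|z\|^2\langle z,u\rangle^2)\le(\mathbb E\|z\|^4\,\mathbb E\langle z,u\rangle^4)^{1/2}\le3\,\mathbb E\|z\|^2\,\mathbb E\langle z,u\rangle^2.$$
Thus $X_{ti}=\mathbb E(z_{ti}\otimes z_{ti})-z_{ti}\otimes z_{ti}$ obeys $X_{ti}\preceq\rho I$ and $\sum\mathbb EX_{ti}^2\preceq3\rho F$. Apply Lemma B.2 with $x=1/2$ and $V=3\rho(F+u\otimes u)$, for any unit $u$. Except with probability $4(1+Np\rho)e^{-c/\rho}=o(1)$,
$$M-T_{\mathcal C}\preceq\tfrac12(M+m^{-1}I).$$
It follows that $M\preceq2T_{\mathcal C}+m^{-1}I\preceq2W^{-1}$. Summing over the classes proves the lemma. $\square$

**Lemma B.5.** Conditionally on $\mathcal T_1$, let $Z=\mathbb E[f_t,Wf_t]$ for $t\in\mathcal T_2$. If $\mathrm{tr}\,T\le C$, then $Z\succeq cJ_mI_r$.

*Proof.* For a unit $u\in\mathbb R^r$, let $(\lambda_k,e_k)$ be the eigenpairs of $\mathrm{Cov}(u^Tf_t)$. Two applications of the Cauchy–Schwarz inequality give
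$$u^TZu\ge\sum_{k\le m}\lambda_k\langle e_k,We_k\rangle\ge\sum_{k\le m}\frac{\lambda_k}{\langle e_k,W^{-1}e_k\rangle}\ge\frac{(\sum_{k\le m}\lambda_k^{1/2})^2}{\mathrm{tr}\,T+1}\ge cJ_m.\qquad\square$$

### B.2 Proof of Theorem 2

Condition on $\mathcal T_1$, within the events of Lemmas B.3 and B.4. Note that (6) gives $\theta_m^2/p\le n^{-1}(1+m/p)\to0$.

*Step 1: groups and references.* Put $C_l=p^{-1}\sum_{j\in I_l}a_jb_j^T$. Its mean over the random assignment is $\{H^T+O(\varpi)\}/L$, and its entries have variance $O(1/p)$. Hence $\max_l\|C_l^{-1}\|\le2L$ with probability tending to one. We condition on such an assignment too.

The reference indices are independent of $\mathcal T_2$. Since $\|A\|_{\max}\le C$, each takes any given value with probability at most $C/p$. By construction,
$$\mathbb P\{|\det(a_{i_1},\dots,a_{i_r})|\le x\}\le x^2.$$
Together with Lemma B.3(i), this shows that $B_0=(b_{i_1},\dots,b_{i_r})$ satisfies $\|B_0\|\le C$ and $\|B_0^{-1}\|=O_p(1)$.

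*Step 2: the instrumental equations.* Write $C_l^{-1}x_{tl}=f_t+\eta_{tl}$. Each component of $\eta_{tl}$ is a combination of the errors in group $l$, with coefficients $O(1/p)$. Put $g_t=Z^{-1/2}f_t$ and $h_{tl}=Z^{-1/2}\eta_{tl}$. By (B.1) and Lemma B.5,
$$\mathbb E[g_t,Wg_t]=I_r,\qquad\mathrm{Cov}(h_{tl,k})\preceq\frac C{pJ_m}\bar K\quad(k\le r).\tag{B.2}$$
Substituting model (1) into the definition of $v_{il}$ gives
$$Z^{-1/2}C_l^{-1}v_{il}=(I+\Delta_l)Z^{1/2}b_i+\xi_{il},\tag{B.3}$$
where
$$\Delta_l=\frac1N\sum_{t\in\mathcal T_2}[g_t+h_{tl},Wg_t]-I,\qquad\xi_{il}=\frac1N\sum_{t\in\mathcal T_2}[g_t+h_{tl},W\varepsilon_{ti}].$$

For independent centred $x,z\in\mathbb H$,
$$\mathbb E\langle x,Wz\rangle^2=\mathrm{tr}\{W\,\mathrm{Cov}(x)\,W\,\mathrm{Cov}(z)\}.\tag{B.4}$$
By (B.2), (B.4) and Lemma B.4, the entries of $[h_{tl},Wg_t]$ have second moment at most $C/(pJ_m)$. By Gaussianity, those of $[g_t,Wg_t]$ have second moment at most $3$. Since $\Delta_l$ is centred, $\max_l\|\Delta_l\|=O_p(n^{-1/2})$.

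On the event $\max_l\|\Delta_l\|\le1/2$, equation (B.3) says that $v_{il}=M_l(b_i+e_{il})$. Here $M_l$ is invertible and does not depend on $i$, and
$$e_{il}=Z^{-1/2}(I+\Delta_l)^{-1}\xi_{il},\qquad\|e_{il}\|^2\le C\|\xi_{il}\|^2/J_m.\tag{B.5}$$

*Step 3: the error from valid instruments.* Call $(i,l)$ *clean* if $\Sigma_{\varepsilon,ij}=0$ for every $j\in I_l$. For a clean pair, $\varepsilon_{ti}$ is independent of $(g_t,h_{tl})$. Thus $\xi_{il}$ is centred, and (B.4) gives
$$\mathbb E\|\xi_{il}\|^2=\frac1N\sum_{k\le r}\mathrm{tr}\{WK_iW\,\mathrm{Cov}(g_{tk}+h_{tl,k})\}.$$
The right side is nonnegative for every $i$, so we may sum it over all $i$. Put $U=\sum_{(i,l)\text{ clean}}\|\xi_{il}\|^2$. Lemma B.4, (B.2) and $\mathrm{tr}(W\bar K)\le C_0m$ yield
$$\mathbb EU\le\frac{2sp}N\sum_{l,k}\mathrm{tr}\{W\,\mathrm{Cov}(g_{tk}+h_{tl,k})\}\lesssim\frac pn\Big(1+\frac m{pJ_m}\Big)=J_m\theta_m^2.$$
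Let $U_0$ be the part of $U$ in which $i$ is a reference index. By Step 1, $\mathbb EU_0\lesssim J_m\theta_m^2/p$.

*Step 4: the median.* Call group $l$ *valid for $i$* if it is clean for $i$ and for every reference index. At most $(r+1)s<L/2$ groups are invalid for any $i$.

Put $E_l=(e_{i_1l},\dots,e_{i_rl})$ and $\beta_i=B_0^{-1}b_i$. For a valid group, (B.5) gives $\|E_l\|^2\le CU_0/J_m=o_p(1)$. Hence $\|(B_0+E_l)^{-1}\|=O_p(1)$, and
$$\widehat\beta_{il}-\beta_i=(B_0+E_l)^{-1}(e_{il}-E_l\beta_i).$$
Each coordinate of the median lies between the smallest and largest values given by valid groups. Therefore
$$\sum_i\|\widehat\beta_i-\beta_i\|^2\le\sum_i\sum_{l\text{ valid for }i}\|\widehat\beta_{il}-\beta_i\|^2=O_p\Big(\frac{U+pU_0}{J_m}\Big)=O_p(\theta_m^2).$$

The matrix $\beta=B(B_0^{-1})^T$ has the same column space as $B$, and its smallest singular value is at least $c\sqrt p$. Since $\theta_m=o(\sqrt p)$, the matrix $\widehat\beta$ has rank $r$ with probability tending to one. On that event,
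$$\|\widehat P-P\|=\|(I-\widehat P)P\|\le\|\widehat\beta-\beta\|/(c\sqrt p).\qquad\square$$

### B.3 Proof of Theorem 3

(i) Put $\Lambda=(\Sigma_y+I)^{-1/2}$ and $D=\widehat\Sigma_\varepsilon-\Sigma_\varepsilon$. Then
$$\widehat\Sigma_y-\Sigma_y=\widehat P(\widehat\Sigma^{(3)}-\Sigma_y)\widehat P+(\widehat P\Sigma_\chi\widehat P-\Sigma_\chi)+(D-\widehat PD\widehat P).\tag{B.6}$$
By Lemma B.3(ii), the last term contributes $O_p(n^{-1/2}\log p)=o_p(\psi)$ to the loss.

For the middle term, set $X=\Lambda\Sigma_\chi^{1/2}$ and $Y=\Lambda(\widehat P-P)\Sigma_\chi^{1/2}$, so that $\Lambda\widehat P\Sigma_\chi^{1/2}=X+Y$. We have $\|X\|_{\mathcal L}\le1$. Since $\mathrm{tr}\,\Sigma_\chi\lesssim p$, Theorem 2 gives $\|Y\|_{\mathcal S}=O_p(\theta_m)$. The middle term therefore contributes
$$\|XY^*+YX^*+YY^*\|_{\mathcal L}=O_p(\theta_m).$$

For the first term, condition on $\widehat P$. The elements $\Lambda\widehat Py_t$, $t\in\mathcal T_3$, are i.i.d. Gaussian with covariance
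$$\Xi=(X+Y)(X+Y)^*+\Lambda\widehat P\Sigma_\varepsilon\widehat P\Lambda.$$
The second summand has trace at most $\mathrm{tr}(\widehat PS_0)\le rsC_0$. The nonzero eigenvalues of $\Sigma_\chi$ are those of $p\Sigma_f$, and $\Sigma_f\preceq r\,\mathrm{diag}(\Sigma_{f,11},\dots,\Sigma_{f,rr})$. Hence
$$\|X\|_{\mathcal S}^2\le\mathrm{tr}\{\Sigma_\chi(\Sigma_\chi+I)^{-1}\}\le r\sum_k\min(1,rC_0pk^{-\alpha})\lesssim p^{1/\alpha}.$$
Thus $\|\Xi\|_{\mathcal L}=O_p(1)$ and $\mathrm{tr}\,\Xi=O_p(p^{1/\alpha})$. By Lemma B.1, the first term of (B.6) contributes $O_p\{(p^{1/\alpha}/n)^{1/2}\}$.

(ii) For large $p$ we have $d_p(\alpha)\ge p^{2-\sqrt2}$, so (6) holds. The chosen $m$ satisfies $m\lesssim pJ_m$. For $\alpha<2$ this is because $m^{\alpha-1}\le p$, and otherwise because $m\le p$. Hence $n\theta_m^2\lesssim p/J_m$.

If $\alpha\ge\alpha_*$, then $m=p^{1/(\alpha-1)}$ and $p/J_m\asymp d_p(\alpha)\gtrsim p^{1/\alpha}$. If $\alpha\le\alpha_*$, then
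$$p/J_m\asymp p^{1-\sqrt2(2-\alpha)}\le p^{2-\sqrt2}\le p^{1/\alpha}.$$
In both cases $\psi\lesssim\sqrt{d_p(\alpha)/n}$, and part (i) applies. $\square$

### B.4 Proof of Theorem 3′

Apply Lemma B.1 to the elements $(\Sigma_y+I)^{-1/2}y_t$. Their covariance has norm at most one and trace at most $\mathrm{tr}\,\Sigma_y\lesssim p$. $\square$

## C Proof of Proposition 1

Take $B=(1,\dots,1)^T$, let $\Sigma_f=\Psi$ as in Section A.2, and take independent errors with covariance $\phi_1\otimes\phi_1$. With $u=B/\sqrt p$ and $g_t=u^Ty_t$,
$$y_t=ug_t+z_t\phi_1,\qquad z_t\sim N(0,I-uu^T).$$
Let $E$ be the matrix with rows $z_t^T$, and put $h=(\langle g_t,\phi_1\rangle)_{t\le n}$. The Gram matrix $\Gamma=(\langle y_t,y_{t'}\rangle)$ satisfies $\Gamma\succeq hh^T$.

With probability tending to one,
$$\|h\|^2\ge np/2,\qquad\mathrm{tr}\,\Gamma\le Cnp,\qquad\|E^Tx\|\ge\tfrac12\sqrt p\,\|x\|\ \text{ for all }x\in\mathbb R^n.$$
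The last is the usual bound for the smallest singular value of a Gaussian matrix with $p/n\to\infty$. On this event, since $\|\Gamma h\|\ge\|h\|^3$,
$$\|(I-uu^T)\widehat\Omega u\|=n^{-2}\|E^T\Gamma h\|\gtrsim p^2/\sqrt n.$$
The top eigenvalue $\widehat\lambda$ of the nonnegative matrix $\widehat\Omega$ satisfies
$$p^2/4\le n^{-2}\|h\|^4\le u^T\widehat\Omega u\le\widehat\lambda\le n^{-2}(\mathrm{tr}\,\Gamma)^2\lesssim p^2.$$

Write its unit eigenvector as $\widehat u=\tau u+u_\perp$, with $u_\perp\perp u$. Projecting the eigenvector equation onto $u^\perp$ gives
$$|\tau|\,\|(I-uu^T)\widehat\Omega u\|\le2\widehat\lambda\|u_\perp\|.$$
Since $\tau^2+\|u_\perp\|^2=1$, it follows that $\|u_\perp\|^2\gtrsim1/n$.

The DIGIT fit is $\widehat\Sigma_\chi^{\mathcal D}=\widehat u\,\widehat C\,\widehat u^T$, where $\widehat C$ is the sample covariance of the curves $\widehat u^Ty_t$. If $\Gamma_1$ is the Gram matrix of these curves, then
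$$\widehat\lambda=n^{-2}\mathrm{tr}(\Gamma\Gamma_1)\le\|\widehat C\|_{\mathcal L}\,n^{-1}\mathrm{tr}\,\Gamma.$$
Hence $\|\widehat C\|_{\mathcal L}\gtrsim p$.

Let $\phi$ be a leading unit eigenfunction of $\widehat C$, and set $w=u_\perp\phi/\|u_\perp\|$. This allocation has unit norm and no exposure to the factor, so its true risk is at most one. Its perceived risk is at least
$$\|u_\perp\|^2\|\widehat C\|_{\mathcal L}-\|\widehat S\|_{\mathcal L}\ge cp/n-O_p(1).$$
Substituting $w$ into (3) completes the proof. $\square$
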